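\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Sl}{\mathcal S}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\blk}{\operatorname{block}}
\newcommand{\chn}{\operatorname{chain}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\LARGE\bf Cooperative Online Field Mapping at Centralized Accuracy:\\
Near-Tight Communication Bounds for Every Kernel\\ under Measurement-Independent Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ideally, every robot in a mapping team would hold the Gaussian process (GP) posterior of all measurements taken so far. This paper determines how much communication that takes, for every kernel and up to logarithmic factors. We consider a field drawn from a known GP prior on a finite set of positions, Gaussian noise, and a network that is connected in each sampling period. The paths must not depend on the measured values, but are otherwise arbitrary and need not be known to other robots. We give an algorithm that, with high probability, keeps each robot's mean within $\eps$ posterior standard deviations of the centralized mean, and its covariance within a factor $1\pm\eps$, at all positions after every period. Over the whole mission each robot transmits $\tilde O((1+\gamma_N)/\eps^2)$ bits, where $\gamma_N$ is the maximum information gain of $N$ measurements. The same bound holds for the state that it keeps between periods. Conversely, for every kernel, small $\eps$ and $N,\gamma_N\ge8$, there is a sampling schedule on which $p\ge2$ robots must transmit $\tilde\Omega(\min\{N,p\gamma_N/\eps^2\})$ bits in total.
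\end{abstract}

\section{INTRODUCTION}

Teams of mobile robots can survey quantities such as light, temperature or pollution much faster than a single robot. Each robot sees only its own measurements, so the quality of its map depends on what the team can send over the radio.

Gaussian process (GP) regression \cite{RW} is a standard model for this task, because it gives both an estimate and an error bar at every position. The natural benchmark is the posterior that a central computer would obtain from all measurements. Keeping it current by forwarding every measurement takes communication and memory that grow linearly with the number of measurements.

Ding, Zheng, Zhang and Liu \cite{Ding} reduce these costs by using the team's shared map to decide which local observations are worth keeping. Their error bound compares the shared map with a product of experts (PoE), and their selection rule is evaluated experimentally. We take up the question behind their method: what does it cost to keep every robot close to the \emph{centralized posterior itself} throughout a mission? Closeness should be measured in posterior standard deviations, so the requirement tightens as data accumulate.

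\subsection{Related Work}

Sparse GP methods summarize data at $M$ inducing points \cite{CO,Titsias}, and their accuracy on a single machine has been studied in \cite{Burt,Koppel}. In networks, one family of methods fuses local predictions point by point \cite{Ding,Lederer}. The result generally differs from the centralized posterior. Another approach forwards selected measurements \cite{Kepler}. A third runs consensus on statistics in a fixed basis \cite{Pill,Rao,King}. Its recent online versions \cite{Rao,King} exchange $M\times M$ information matrices at every time step and recover the posterior of the basis model.

The closest bounds on total communication that we know of come from kernel bandits. Li et al.\ \cite{Li} synchronize $p$ agents through a common sampled dictionary. They transmit $O(p^2\gamma_N^3)$ scalars, keep all raw data locally, and obtain a confidence ellipsoid. Pavlovic et al.\ \cite{Pav} transmit $\tilde O(\gamma_N)$ numbers per agent. Their positions are uniformly random and reproducible by the server, and their model is updated only at the ends of a few epochs. Both works let the sampling depend on measured values, which we do not. Neither tracks the centralized mean to a fraction of a standard deviation at all times. Event-triggered estimation \cite{He} and distributed functional monitoring \cite{CMY,WZ} study related costs for other targets.

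Our algorithm builds on several known ideas. Sampling by posterior variance is ridge leverage score sampling \cite{CMP,CLV}. Phasing in a batch gradually resembles the annealing in \cite{Rudi}. Pairing a sampled Hessian with an exact gradient comes from the iterative Hessian sketch \cite{PW}, and the dyadic organization is the logarithmic method \cite{BS}. Our lower bound uses tools familiar from distributed mean estimation \cite{GMN} and the Gaussian CEO problem \cite{Oohama}.

\subsection{Main Contributions}

The results concern a known GP prior on a finite set, Gaussian noise, measurement-independent paths, and a network that is connected in each period.
\begin{itemize}
\item We give an algorithm without a central node that tracks the centralized mean and covariance at all positions after every period (Theorem~1). Each robot transmits $\tilde O((1+\gamma_N)/\eps^2)$ bits \emph{over the entire mission}. The paths may be private, interleaved in any way, and planned online from the variance map.
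\item The same algorithm keeps only $\tilde O((1+\gamma_N)/\eps^2)$ bits per robot between periods. Both bounds depend only logarithmically on the number of robots.
\item For each kernel separately, with $\eps\le1/60$ and $N,\gamma_N\ge8$, we prove a lower bound of $\tilde\Omega(\min\{N,p\gamma_N/\eps^2\})$ bits for the team (Theorem~2). The algorithm's worst-case communication is therefore optimal in $p$, $\gamma_N$ and $\eps$, up to logarithms, whenever $N\ge p\gamma_N/\eps^2$.
\end{itemize}

\section{Preliminaries and System Modeling}

\subsection{Problem Statement}

\textbf{(Network Model)} There are $p\ge2$ robots with labels $1,\dots,p$, and the mission has $T$ periods. In each period the robots first measure and then communicate in synchronous rounds. In a round, a robot either broadcasts a message to its neighbors or stays silent. The undirected graph is fixed within a period, may change between periods, and is unknown to the robots.

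\textbf{(Observation Model)} Positions lie in a finite set $\X$, for example all coordinates that the localization system can report. The field $f$ is a centered GP with a known kernel $\kappa$, where $0<\kappa(x,x)\le\sigma_f^2$. A measurement at $x$ equals $f(x)$ plus independent $\mathcal N(0,\sigma_e^2)$ noise. A robot may take any number of measurements in a period, and the team takes at most $N$ in total. Put $\rho=\sigma_f^2/\sigma_e^2$.

\textbf{(Cost Model)} A message is a self-delimiting bit string that includes its sender and round number. Its cost is its length. Local arithmetic is exact, but every transmitted or stored summary consists of finitely many bits. For accuracy $\eps$ and failure probability $\delta$, let
\[
\Lambda=\ln\frac{2NTp\,|\X|\,(1+\rho)}{\eps\delta}.
\]
The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide fixed powers of $\Lambda$.

\subsection{Gaussian Process Regression}

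Let $\Hs$ be the reproducing kernel Hilbert space of $\kappa$ and let $\phi(x)=\kappa(\cdot,x)/\sigma_e$. We write $\|h\|_W^2=\langle h,Wh\rangle$, and $\pm B\preceq W$ means $-W\preceq B\preceq W$.

A \emph{dataset} $D=(U,y)$ is a list of items $(x_a,w_a,y_a)$ with weights $w_a>0$. The operator $U$ has columns $u_a=\sqrt{w_a}\,\phi(x_a)$, and $y_a$ is treated as an observation of $\langle u_a,f\rangle$ with unit noise variance. A raw measurement, divided by $\sigma_e$, is an item of weight one. Define
\[
H(D)=UU^\top,\qquad b(D)=Uy .
\]
Both quantities add when datasets are concatenated, which we denote by $\cup$. With $A=I+H(D)$, the GP posterior given $D$ is
\begin{equation}\label{post}
\mu=A^{-1}b(D),\qquad \Sigma(x,x')=\langle\kappa(\cdot,x),A^{-1}\kappa(\cdot,x')\rangle .
\end{equation}
We call $A$ its precision. The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
|h(x)|\le\|h\|_A\,\Sigma(x,x)^{1/2}\qquad(h\in\Hs).
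\end{equation}

The centralized posterior $(\mu_t,\Sigma_t)$ uses all raw measurements of periods $1,\dots,t$, and $\sigma_t^2(x)=\Sigma_t(x,x)$. The \emph{information gain} of $D$ is $\frac12\ln\det(I+H(D))$. Its maximum over $N$ raw measurements is $\gamma_N$ \cite{Srinivas}.

\section{Distributed Sparse Gaussian Process Regression with Pseudo-Observations}

The algorithm applies one compression step in two ways. A robot uses it privately to limit its memory, and the team uses it jointly to update the shared map.

\subsection{Compression of one dataset}

Keeping a random subset of the measurements is not enough. After $N$ measurements at one position, the posterior standard deviation is of order $N^{-1/2}$, while the average of $M$ of them fluctuates by order $M^{-1/2}$. Algorithm~\ref{alg:c} therefore samples only the positions. It computes new values for them from the residuals of \emph{all} items with respect to an anchor function $\theta$. The parameters $n,K,\eta$ and $\alpha$ are fixed in \eqref{par} below.

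\begin{algorithm}[h]
\caption{Compress$(D,W,\theta,q)$, for $D=(U,y)$, $W\succ0$, $\theta\in\Hs$ and scores $q_a\ge\|u_a\|_{W^{-1}}^2$}\label{alg:c}
\begin{algorithmic}[1]
\State Let $\pi_a$ be the least power of two that is at least $\min\{1,Kq_a+1/n\}$.
\State Independently set $z_a=1/\pi_a$ with probability $\pi_a$, and $z_a=0$ otherwise.
\State Retain the items with $z_a>0$, with weights $z_aw_a$. Let $\tilde U$ hold their columns.
\State Compute $c=\tilde U^\top W^{-1}U\,(y-U^\top\theta)$.
\State Return $\tilde D=(\tilde U,\tilde y)$, where $\tilde y=\tilde U^\top\theta+(\tilde U^\top W^{-1}\tilde U+\eta^2I)^{-1}c+\zeta$ and $\zeta$ is the rounding error.
\end{algorithmic}
\end{algorithm}

For a reference function $g\in\Hs$, define the noise of a dataset and its image in $\Hs$ by
\[
e(D)=y-U^\top g,\qquad \xi(D)=Ue(D)=b(D)-H(D)g .
\]

\begin{lemma}\label{lem}
Let $0<\eta\le\alpha\le1/8$ and let $D$ have at most $n$ items. There is an event of probability at least $1-6n\exp(-3K\alpha^2\eta^2/8)$, determined by $U$, $W$, $q$ and the coins, on which the following holds. If $H(D)\preceq3W$, then for all $y,\theta,g,\zeta$, with $\Psi=\|e(D)\|+\|\theta-g\|_W+\|\zeta\|/\eta$,
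\begin{itemize}
\item[(a)] $\pm\big(H(\tilde D)-H(D)\big)\preceq4\eta W$;
\item[(b)] $\|\xi(\tilde D)-\xi(D)\|_{W^{-1}}\le5\eta\Psi$;
\item[(c)] $\|e(\tilde D)\|\le\|e(D)\|+4\alpha\Psi$;
\item[(d)] $\sum_az_aq_a\le(1+\alpha)\sum_aq_a+\alpha$.
\end{itemize}
\end{lemma}

The proof is in Appendix~A. Parts (a) and (b) say that the posterior is nearly preserved. Parts (c) and (d) allow the output to be compressed again.

\subsection{Cooperative online mapping algorithm}

Set $J=\lceil\log_2(1+N\rho)\rceil$, $S=T(J+1)$, $n=N(J+1)$, $L=\lfloor\log_2S\rfloor+1$, and
\begin{equation}\label{par}
\alpha=\frac1{8L},\qquad
\eta=\frac{\eps}{1000L^2\big(1+\sqrt{2\ln(8T|\X|/\delta)}\big)},\qquad
K=\frac{3}{\alpha^2\eta^2}\ln\frac{24n(p+1)S}{\delta}.
\end{equation}
Let $\Gamma\ge1$ be a known upper bound on the information gain of the mission.

\textbf{Slices.} If many robots enter an unexplored region together, each of them regards its measurements as new. To avoid sending the same information many times, each period is processed in $J+1$ \emph{stages} with weights
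\[
\beta=2^{-J},\ 2^{-J},\ 2^{1-J},\ \dots,\ 1/2 ,
\]
which sum to one. In the stage of weight $\beta$, a raw item $(x,1,y)$ of that period enters as $(x,\beta,\sqrt\beta\,y)$. Number all stages by $s=1,\dots,S$. The items that enter at robot $i$ form the slice $\Sl_{s,i}$. Dropping the robot index always means concatenation over robots.

\textbf{Blocks.} The \emph{level} $\ell(s)\in\{0,\dots,L-1\}$ is the exponent of the largest power of two that divides $s$. Let $s^-=s-2^{\ell(s)}$ and $\blk(s)=\{s^-+1,\dots,s\}$. The \emph{children} of $s$ are the stages $s-2^j$ for $0\le j<\ell(s)$. Their blocks partition $\blk(s)\setminus\{s\}$. Let $\chn(s)=\{s\}\cup\chn(s^-)$, with $\chn(0)=\emptyset$. This set has at most $L$ elements, and their blocks partition $\{1,\dots,s\}$. Blocks of equal level are disjoint.

\begin{algorithm}[h]
\caption{Cooperative Online Mapping for Robot $i$}\label{alg:m}
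\begin{algorithmic}[1]
\State Set $\tilde A_0=I$ and $m_0=0$.
\For{$s=1,\dots,S$}
\State Set $W_s=\tilde A_{s-1}$ and $D_{s,i}=\Sl_{s,i}\cup\bigcup_{r\text{ child of }s}P_{r,i}$.
\State /* \textit{Private compression. If $D_{s,i}$ is empty, set $P_{s,i}=\emptyset$, $\lambda_{s,i}=0$, $W_{s,i}=0$.} */
\State $\lambda_{s,i}=\tr\big(W_s^{-1}H(D_{s,i})\big)/\Gamma$ and $W_{s,i}=H(D_{s,i})+\lambda_{s,i}W_s$.
\State $\theta_{s,i}=W_{s,i}^{-1}\big(b(D_{s,i})+\lambda_{s,i}W_sm_{s-1}\big)$.
\State $P_{s,i}=\text{Compress}(D_{s,i},W_{s,i},\theta_{s,i},q)$ with $q_a=\|u_a\|^2_{W_s^{-1}}/\lambda_{s,i}$.
\State /* \textit{Public compression, run jointly by the team} */
\State $Q_s=\text{Compress}(P_s,W_s,m_{s-1},q)$ with $q_a=\|u_a\|^2_{W_s^{-1}}$.
\State Delete $P_{r,i}$ and $Q_r$ for the children $r$ of $s$.
\State Let $\tilde A_s$ and $m_s$ be the precision and mean \eqref{post} given $\bigcup_{r\in\chn(s)}Q_r$.
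\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:m} gives the method. Its output $(\tilde\mu_t,\tilde\Sigma_t)$ for period $t$ is the posterior at stage $t(J+1)$, an ordinary GP posterior on weighted pseudo-observations. Only the datasets $P_{r,i}$ and $Q_r$ with $r\in\chn(s)$ are stored, since they determine everything else.

Two choices control the costs. The public summary of a block has size proportional to the information in that block, so a block with little information usually causes no message. The private tolerance $\lambda_{s,i}$ is proportional to the robot's share of the information, so private errors can be summed over robots and blocks without a factor $p$ or $T$.

\textbf{Public compression on the network.} This step takes three phases of $p$ rounds.
\begin{enumerate}
\item Each robot samples its own items. The positions and weights of retained items are flooded with identifiers, and each robot forwards each item once. If nothing is retained, nobody transmits in this stage.
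\item The vector $c$ in Algorithm~\ref{alg:c} is a sum with one locally computable term per robot. The flood of the item with the least identifier defines a spanning tree: a robot's parent is the least-labeled neighbor from which it first heard that item. A robot at depth $d\ge1$ sends its subtree sum to its parent in round $p-d$.
\item The root floods $c$, and every robot computes the same $Q_s$.
\end{enumerate}

The terms of $c$ and all output values are rounded to multiples of $\nu=\eta^3/\big(2p\sqrt{n(p+1)S}\big)$. Each call then has $\|\zeta\|\le\sqrt n\,(p\nu/\eta^2+\nu)\le\eta/\sqrt{(p+1)S}$. There are at most $(p+1)S$ calls, so
\begin{equation}\label{round}
\sum_{\text{calls}}\|\zeta\|^2/\eta^2\le1 .
\end{equation}

\subsection{Error and resource bounds}

\begin{assumption}[Connectivity]
The graph of each period is connected and is available for $3p(J+1)$ rounds.
\end{assumption}

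\begin{assumption}[Measurement-Independent Sampling]
The positions in a period, their assignment to robots and the graph are determined by earlier positions, earlier coins of the algorithm, and outside randomness that is independent of the field, the noise and the coins.
\end{assumption}

\begin{assumption}[Information Budget]
The information gain of all raw measurements is at most $\Gamma$.
\end{assumption}

Assumption~2 covers paths fixed in advance, as in the experiments of \cite{Ding}. It also covers the variance-based planning proposed there as future work, because $\tilde\Sigma_t$ depends only on positions and coins. Assumption~3 always holds with $\Gamma=\max\{1,\gamma_N\}$.

\begin{theorem}\label{up}
Let $\eps,\delta\in(0,1)$ and let Assumptions 1--3 hold. For every kernel, with probability at least $1-\delta$, Algorithm~\ref{alg:m} has the following properties.
\begin{itemize}
\item[(i)] All robots hold the same map, and for all $t\le T$ and $x\in\X$,
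\[
|\tilde\mu_t(x)-\mu_t(x)|\le\eps\,\sigma_t(x),\qquad
(1-\eps)\Sigma_t\preceq\tilde\Sigma_t\preceq(1+\eps)\Sigma_t .
\]
\item[(ii)] Each robot transmits $O(\Lambda^{10}\Gamma/\eps^2)$ bits during the whole mission.
\item[(iii)] Between stages, each robot stores $O(\Lambda^{10}\Gamma/\eps^2)$ bits in addition to its own measurements of the current period.
\end{itemize}
The implied constants are absolute.
\end{theorem}

The proof is in Appendix~B. For the squared exponential kernel on a bounded planar workspace, $\gamma_N=O(\log^3N)$ \cite{Srinivas}. In that case each robot needs only $\Lambda^{O(1)}/\eps^2$ bits for the whole mission.

The algorithm also runs on the weaker networks of \cite{Ding}, at a higher cost. There the graph is directed and changes every round, every $B$ consecutive graphs have a strongly connected union, and the weights are doubly stochastic with diagonal and nonzero entries at least $\varphi$. A flood then takes $(p-1)B$ rounds of rebroadcasting. Average consensus reduces the squared disagreement by a factor $1-\varphi/(2p^2)$ every $B$ rounds \cite{Nedic}, and its rounding errors add at most linearly. Thus $O(p^2B\Lambda/\varphi)$ rounds give $c$ to the accuracy needed for \eqref{round}, after which robot~1 floods its value. If the periods are long enough for this, Theorem~\ref{up} holds with the bound in (ii) multiplied by $p^2B/\varphi$ and by logarithmic factors.

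\section{Communication Lower Bound and Complexity Analysis}

\subsection{A lower bound for every kernel}

\begin{theorem}\label{low}
There is an absolute constant $c_0>0$ with the following property. Fix any kernel, $p\ge2$, $0<\eps\le1/60$ and $N\ge8$ with $\gamma_N\ge8$. There is a deterministic sampling schedule, with at most $N$ measurements and at most $N$ periods, on which every protocol whose output at robot~1 satisfies
\begin{equation}\label{weak}
\Pr\big[\,|\tilde\mu_t(x)-\mu_t(x)|\le\eps\sigma_t(x)\,\big]\ge2/3\quad\text{for each }t\text{ and }x
\end{equation}
transmits in expectation at least
\[
\frac{c_0}{\ln(3+N\rho)}\,\min\Big\{N,\ \frac{p\gamma_N}{\eps^2}\Big\}
\]
bits in total. This holds even if the robots know the schedule, share random coins, have unlimited memory and hear every message.
\end{theorem}

The proof is in Appendix~C.

\begin{corollary}
Under the hypotheses of Theorem~\ref{low}, take $T=N$ and $\delta=1/3$, and allow at least $3p(J+1)$ rounds per period. Let $\mathsf C$ be the least expected total number of bits with which \eqref{weak} can be guaranteed, in the worst case over fixed schedules with at most $N$ measurements. On the complete graph,
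\[
\mathsf C=\tilde\Theta\big(\min\{N,\ p\gamma_N/\eps^2\}\big).
\]
If $N\ge p\gamma_N/\eps^2$, then $\mathsf C=\tilde\Theta(p\gamma_N/\eps^2)$ on every connected graph.
\end{corollary}

\begin{IEEEproof}
Theorem~\ref{low} gives the lower bounds. Algorithm~\ref{alg:m}, with each robot falling silent once it reaches the bound in Theorem~\ref{up}(ii), costs $\tilde O(p\gamma_N/\eps^2)$. On the complete graph the robots can instead broadcast all raw items, with values rounded to multiples of $\eps/\sqrt N$, at expected cost $\tilde O(N)$. Since $\|A^{-1/2}U\|\le1$, the rounding changes the mean by at most $\eps$ in $\|\cdot\|_A$, and \eqref{cs} applies.
\end{IEEEproof}

\subsection{Complexity comparison}

\textbf{Communication:} Table~\ref{tab} compares the numbers transmitted per robot over a mission. Here $M$ is the number of inducing points or basis functions, and $\mathcal T$ is the number of test points.

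\begin{table}[h]
\centering
\caption{Resources per robot over $T$ periods, counted in numbers.}\label{tab}
\renewcommand\arraystretch{1.3}
\begin{tabular}{llll}
\hline
Method & Transmitted & Stored & Target of the guarantee\\
\hline
PoE consensus \cite{Ding} & order $T\mathcal T$ & $O(M^2+\mathcal T)$ & PoE mean\\
Fixed basis \cite{Rao,King} & at least order $TM^2$ & at least order $M^2$ & posterior of the basis model\\
Common dictionary \cite{Li} & $O(p\gamma_N^3)$ on average & all own data & confidence ellipsoid\\
Shared uniform sampling \cite{Pav} & $\tilde O(\gamma_N)$ & own data of one epoch & estimates at epoch ends\\
This paper & $\tilde O(\Gamma/\eps^2)$ & $\tilde O(\Gamma/\eps^2)$ & centralized posterior, every period\\
\hline
\end{tabular}
\end{table}

\textbf{Computation and memory:} All operators act on the span of the stored items and the current slice, and as multiples of the identity elsewhere. A stage can therefore be computed from the Gram matrix of these items, in time cubic in their number. This direct implementation uses quadratic temporary workspace, which Theorem~\ref{up}(iii) does not count.

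\section{CONCLUSIONS}

For measurement-independent paths, the worst-case cost of keeping a team at the centralized GP posterior is determined by the maximum information gain. Once $N\ge p\gamma_N/\eps^2$, it is $\gamma_N/\eps^2$ bits per robot up to logarithms, under the hypotheses of Theorem~\ref{low}. A stored state of the same size suffices. The constants and logarithmic powers in our proof are large, and we make no claim about performance on short missions. It remains open whether the same pointwise guarantee can be achieved at this cost when private paths depend on the measured values.

\section*{APPENDIX A: Proof of Lemma 1}

Let $V=W^{-1/2}U$, with columns $v_a$, and let $\tilde V=W^{-1/2}\tilde U$. Put $G=VV^\top$, $\tilde G=\tilde V\tilde V^\top$ and $\Delta=\tilde G-G=\sum_a(z_a-1)v_av_a^\top$.

We use the matrix Bernstein inequality \cite{Tropp}. For independent centered symmetric matrices $X_a$ of order at most $n$, with $\|X_a\|\le r$ and $\|\sum_a\mathbb EX_a^2\|\le v$, it states that
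\[
\Pr\Big[\big\|\textstyle\sum_aX_a\big\|\ge\beta\Big]\le2n\exp\big(-\beta^2/(2v+2r\beta/3)\big).
\]
For $\tau>0$, take $X_a=(z_a-1)(G+\tau I)^{-1/2}v_av_a^\top(G+\tau I)^{-1/2}$ on the range of $G$. If $\pi_a=1$, then $X_a=0$. Otherwise $\|v_a\|^2/\pi_a\le1/K$. Since $|z_a-1|\le1/\pi_a$ and $\mathbb E(z_a-1)^2\le1/\pi_a$, we may take $r=v=1/(K\tau)$. Hence, for $0<\beta\le1$,
\begin{equation}\label{bern}
\pm\Delta\preceq\beta(G+\tau I)
\end{equation}
fails with probability at most $2n\exp(-3K\beta^2\tau/8)$.

The event of the lemma consists of three instances of \eqref{bern}. The first has $(\beta,\tau)=(\eta,1)$. The second has $(\beta,\tau)=(\alpha,\eta^2)$. The third has $(\beta,\tau)=(\alpha,\eta^2)$ with the scalars $\sqrt{q_a}$ in place of $v_a$, and it gives (d).

Now let $G\preceq3I$. The first instance gives $\|\Delta\|\le4\eta$, which is (a), and hence $\|\tilde V\|\le2$. Put $R=(\tilde G+\eta^2I)^{-1}$. The second instance gives $(1-\alpha)(G+\eta^2I)\preceq R^{-1}$. Therefore
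\begin{equation}\label{res}
\|R^{1/2}\|\le1/\eta,\qquad\|R^{1/2}\tilde V\|\le1,\qquad
\|R^{1/2}V\|\le\|R^{1/2}(G+\eta^2I)^{1/2}\|\le1+\alpha .
\end{equation}
It also gives $\|R^{1/2}\Delta\|\le(1+\alpha)\,\alpha\,\|G+\eta^2I\|^{1/2}\le3\alpha$.

Write $e=e(D)$, $\tilde e=e(\tilde D)$ and $d=W^{1/2}(\theta-g)$. Then $y-U^\top\theta=e-V^\top d$. Using $(\tilde V^\top\tilde V+\eta^2I)^{-1}\tilde V^\top=\tilde V^\top R$, we obtain
\begin{equation}\label{noise}
\tilde e=\tilde V^\top d+\tilde V^\top RV(e-V^\top d)+\zeta
=\tilde V^\top RVe+\tilde V^\top R(\Delta+\eta^2I)d+\zeta .
\end{equation}
The bounds above give $\|\tilde e\|\le(1+\alpha)\|e\|+(3\alpha+\eta)\|d\|+\|\zeta\|$. This implies (c), because $\eta\le\alpha$.

Finally, multiply \eqref{noise} by $\tilde V$ and use $\tilde GR=I-\eta^2R$:
\[
\tilde V\tilde e-Ve=-\eta^2RVe+\tilde GR(\Delta+\eta^2I)d+\tilde V\zeta .
\]
By \eqref{res} and $\|\tilde GR\|\le1$, the norm is at most $2\eta\|e\|+5\eta\|d\|+2\|\zeta\|$. This proves (b). \hfill$\blacksquare$

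\section*{APPENDIX B: Proof of Theorem 1}

Each call uses fresh coins after its columns and scores are fixed. By \eqref{par} and a union bound, the events of Lemma~\ref{lem} hold for all calls with probability at least $1-\delta/4$. We work on this event. It depends only on positions and coins, because no weight or score depends on a measured value.

Let $A_s=I+\sum_{r\le s}H(\Sl_r)$ and $\hat m_s=A_s^{-1}\sum_{r\le s}b(\Sl_r)$. At the end of a period these are the centralized precision and mean. We have
\begin{equation}\label{slow}
H(\Sl_s)\preceq A_{s-1}.
\end{equation}
For the first slice of a period this follows from $2^{-J}N\rho\le1$. Each later slice has the total weight of the slices before it in that period. Since $x\le\log_2(1+x)$ on $[0,1]$, \eqref{slow} and Assumption~3 give
\begin{equation}\label{pot}
\sum_{s\le S}\tr\big(A_{s-1}^{-1}H(\Sl_s)\big)\le\log_2\det A_S\le3\Gamma .
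\end{equation}

\subsection*{Step 1: Precision}

We prove by induction that
\begin{equation}\label{spec}
\pm(\tilde A_s-A_s)\preceq49L\eta\,A_s ,
\end{equation}
and that every call up to stage $s$ satisfies the condition $H(D)\preceq3W$. For private calls that condition is immediate. Note that $49L\eta\le\alpha\le1/8$.

The case $s=0$ is trivial. Assume the claim before stage $s$. Then, for $r\le s$,
\begin{equation}\label{W}
(1-\alpha)A_{r-1}\preceq W_r\preceq(1+\alpha)A_{r-1}.
\end{equation}
Put $\tau_r=\tr(W_r^{-1}H(D_r))=\Gamma\sum_i\lambda_{r,i}$. The scores of a private call sum to $\Gamma\ge1$, so Lemma~\ref{lem}(d) gives
\begin{equation}\label{trP}
\tr\big(W_r^{-1}H(P_r)\big)\le(1+2\alpha)\tau_r .
\end{equation}
If $k$ is a child of $r$, then \eqref{W} gives $W_r^{-1}\preceq\frac{1+\alpha}{1-\alpha}W_k^{-1}$. Consequently
\[
\tau_r\le\tr\big(W_r^{-1}H(\Sl_r)\big)+\exp(5\alpha)\sum_{k\text{ child of }r}\tau_k .
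\]
The recursion has depth less than $L$, and $\exp(5\alpha L)<2$. Thus $\tau_r\le2\sum_{k\in\blk(r)}\tr(W_k^{-1}H(\Sl_k))$. Blocks of one level are disjoint, so \eqref{pot} and \eqref{W} give, for every level $\ell$,
\begin{equation}\label{lam}
\sum_{r\le s:\ \ell(r)=\ell}\ \sum_i\lambda_{r,i}\le8 .
\end{equation}

Let $M=\sum_{r\le s}\sum_iW_{r,i}$. Each of $H(D_r)$ and $H(P_r)$ equals $\sum_{k\in\blk(r)}H(\Sl_k)$ plus errors of private calls in that block. By Lemma~\ref{lem}(a),
\begin{equation}\label{blk}
H(D_r),\ H(P_r)\ \preceq\sum_{k\in\blk(r)}\Big(H(\Sl_k)+4\eta\sum_iW_{k,i}\Big).
\end{equation}
Each stage lies in at most $L$ blocks, so $\sum_{r\le s}H(D_r)\preceq LA_s+4L\eta M$. By \eqref{W} and \eqref{lam}, $\sum_{r\le s}\sum_i\lambda_{r,i}W_r\preceq9LA_s$. Adding these gives $M\preceq10LA_s+4L\eta M$, and hence
\begin{equation}\label{M}
M\preceq11LA_s .
\end{equation}
Now \eqref{blk}, \eqref{M}, \eqref{slow} and \eqref{W} give
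\[
H(P_s)\preceq(1+44L\eta)A_s\preceq\frac{2(1+\alpha)}{1-\alpha}W_s\preceq3W_s ,
\]
so the lemma applies to the public call at stage $s$.

The difference $\tilde A_s-A_s$ is the sum of the errors of all private calls up to stage $s$ and of the public calls in $\chn(s)$. Therefore
\[
\pm(\tilde A_s-A_s)\preceq4\eta M+4\eta\sum_{r\in\chn(s)}W_r\preceq49L\eta A_s .
\]
This completes the induction. Since $49L\eta\le\eps/2$, inverting \eqref{spec} proves the covariance bound in (i).

\subsection*{Step 2: A deterministic bound for the mean}

Fix the positions and coins. Write the vector of raw values as $y=\Phi^\top g+e$, where $\Phi$ holds the raw columns and $g\in\Hs$ and $e$ are arbitrary. Treat the rounding errors of all calls as free variables, collected in $\zeta$, and put $\omega=(g,e,\zeta/\eta)$. Then $m_s$ and $\hat m_s$ are linear in $\omega$. We claim that
\begin{equation}\label{op}
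\|m_s-\hat m_s\|_{A_s}\le1000L\eta\,\|\omega\|\qquad\text{for all }\omega\text{ and }s .
\end{equation}

The slice weights sum to one, so $\sum_s\|e(\Sl_s)\|^2=\|e\|^2$. Let $U$ and $e'$ be the columns and the noise of the first $s$ slices. Then $A_s(\hat m_s-g)=Ue'-g$ and $A_s=UU^\top+I$. It follows that
\begin{equation}\label{exact}
\|\hat m_s-g\|_{A_s}\le\|\omega\| .
\end{equation}

Put $F=\max_{0\le s\le S}\|m_s-g\|_{A_s}$ and $Y=F+\|\omega\|$. For a private call,
\[
W_{r,i}(\theta_{r,i}-g)=\xi(D_{r,i})+\lambda_{r,i}W_r(m_{r-1}-g).
\]
Since $W_{r,i}$ dominates both $H(D_{r,i})$ and $\lambda_{r,i}W_r$, \eqref{W} gives
\begin{equation}\label{anchor}
\|\theta_{r,i}-g\|_{W_{r,i}}\le\|e(D_{r,i})\|+\sqrt{9\lambda_{r,i}/8}\;F .
\end{equation}

Arrange the private calls by level, keeping their actual inputs and outputs. After the calls of levels below $\ell$, consider all slices and outputs that have not yet served as input to a private call. Let $a_\ell$ be the Euclidean norm of their combined noise, so that $a_0=\|e\|$. The calls of level $\ell$ act on disjoint parts of this collection. By \eqref{anchor} and \eqref{lam}, the vector of their quantities $\Psi$ has Euclidean norm at most
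\[
\psi_\ell:=2a_\ell+3F+\|\omega\| .
\]
Lemma~\ref{lem}(c) and the triangle inequality give $a_{\ell+1}\le a_\ell+4\alpha\psi_\ell$. Hence $\psi_{\ell+1}\le(1+1/L)\psi_\ell$. Since $\psi_0\le3Y$,
\begin{equation}\label{psi}
\psi_\ell\le9Y\qquad(0\le\ell\le L).
\end{equation}
The public call at stage $r$ has input noise of norm at most $a_{\ell(r)+1}$ and anchor $m_{r-1}$. It therefore also has $\Psi\le\psi_{\ell(r)+1}\le9Y$.

Let $\Xi_s=\sum_{r\in\chn(s)}\xi(Q_r)-\sum_{r\le s}\xi(\Sl_r)$. This is the sum of the changes in $\xi$ over all private calls up to stage $s$ and the public calls in $\chn(s)$. For $h\in\Hs$, Lemma~\ref{lem}(b), Cauchy--Schwarz, \eqref{M} and \eqref{psi} give
\[
|\langle h,\Xi_s\rangle|\le5\eta\,\|h\|_M\sqrt L\cdot9Y+5\eta\sum_{r\in\chn(s)}\|h\|_{W_r}\cdot9Y
\le(150+48)L\eta\,Y\|h\|_{A_s}.
\]
The definitions of $m_s$ and $\hat m_s$ give the identity
\[
A_s(m_s-\hat m_s)=\Xi_s-(\tilde A_s-A_s)(m_s-g).
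\]
Together with \eqref{spec}, this yields $\|m_s-\hat m_s\|_{A_s}\le250L\eta Y$. By \eqref{exact}, $Y\le250L\eta Y+2\|\omega\|$. Since $250L\eta\le1/2$, we obtain $Y\le4\|\omega\|$, and \eqref{op} follows.

\subsection*{Step 3: Pointwise accuracy}

By Assumption~2, the positions and coins are jointly independent of the field and the noise. Conditionally on them, $y\sim\mathcal N(0,\Phi^\top\Phi+I)$. The maps depend on the field and noise only through $y$. We may therefore realize $y$ as $\Phi^\top g+e$ with $(g,e)$ standard Gaussian.

Fix $t$ and $x$. By \eqref{cs} and \eqref{op}, $\tilde\mu_t(x)-\mu_t(x)$ is a fixed linear functional of $\omega$ with norm at most $1000L\eta\,\sigma_t(x)$. Its value at $(g,e,0)$ is a centered Gaussian whose standard deviation is at most that norm. Its value at $(0,0,\zeta/\eta)$ is at most that norm in magnitude by \eqref{round}, however $\zeta$ depends on the data. A Gaussian tail bound and a union bound show that, with probability at least $1-\delta/4$,
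\[
|\tilde\mu_t(x)-\mu_t(x)|\le1000L\eta\Big(1+\sqrt{2\ln(8T|\X|/\delta)}\Big)\sigma_t(x)\le\eps\sigma_t(x)
\]
for all $t$ and $x$. This proves (i).

\subsection*{Step 4: Resources}

We have $\pi_a\le2Kq_a+2/n$. The probabilities in one private call thus sum to at most $2K\Gamma+2$. Compression never increases the number of items, so the datasets $P_s$ of one level contain at most $n$ items together. By \eqref{trP} and \eqref{lam}, the probabilities in \emph{all} public calls sum to at most $20KL\Gamma+2L$.

For coins tossed in sequence with predictable probabilities, $\exp(\#\text{retained}-2\sum\pi_a)$ is a supermartingale. Apply Markov's inequality to each private call and to the public calls together. Outside an event of probability $\delta/4$, every private output has $O(K\Gamma)$ items, and all public outputs together have $O(KL\Gamma)$ items.

A robot transmits $O(1)$ positions and numbers per public item. It stores at most $L$ private outputs and a subset of the public outputs. Both counts are $O(KL\Gamma)=O(\Lambda^9\Gamma/\eps^2)$.

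It remains to show that $O(\Lambda)$ bits suffice for each entry. This is clear for positions, identifiers and message headers. Every weight is a power of two whose exponent has magnitude at most $J+(L+1)\log_2n$. For the values, apply Step~2 with $g=0$ and $e=y$, so that $Y\le4(\|y\|+1)$. By \eqref{psi} and Lemma~\ref{lem}(c), every stored value vector has norm $O(Y)$. Every partial sum of $c$ also has norm $O(Y+1)$, because $\|\tilde V\|\le2$, $\|V\|\le\sqrt3$ and $\|m_{s-1}\|_{W_s}=O(Y)$. By Markov's inequality, $\|y\|^2\le4N(1+\rho)/\delta$ with probability at least $1-\delta/4$. All these numbers are multiples of $\nu$, and $\ln(1/\nu)=O(\Lambda)$. This proves (ii) and (iii). The four failure probabilities sum to $\delta$. \hfill$\blacksquare$

\section*{APPENDIX C: Proof of Theorem 2}

Information is measured in nats. Put $\ell_0=\ln(3+N\rho)$ and
\[
h=4\lceil N/\gamma_N\rceil,\qquad w_0=\lceil800\eps^2h\rceil,\qquad q=\min\{p-1,w_0\},\qquad w=q\lceil w_0/q\rceil .
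\]
The hypotheses give $h\le N$ and $w_0\le h/4$. Also $w_0\le w\le2w_0$.

\subsection*{Step 1: The schedule}

A \emph{visit} to $x$ lasts $\lfloor h/w\rfloor$ periods. In each of them, robots $2,\dots,q+1$ take $w/q$ measurements each at $x$. Robot~1 never measures. Let $v(x)$ be the current centralized posterior variance divided by $\sigma_e^2$. It does not depend on the measured values. As long as fewer than $\lfloor N/h\rfloor$ visits have been made and some $x$ has $v(x)\ge1/h$, visit such an $x$. This defines a deterministic schedule with at most $N$ measurements and periods.

Let $k$ be the number of visits. If $k=\lfloor N/h\rfloor$, then $k\ge N/(2h)\ge\min\{N,\gamma_N\}/16$. Otherwise $v<1/h$ everywhere at the end. Each visit gains at most $\frac12\ln(1+h\rho)\le\ell_0/2$ information, and any $N$ further measurements gain at most $N/(2h)\le\gamma_N/8$. Information gain is monotone under adding measurements, so $\gamma_N\le k\ell_0/2+\gamma_N/8$. In both cases,
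\begin{equation}\label{visits}
k\ge\frac{\min\{N,\gamma_N\}}{16\,\ell_0}.
\end{equation}

\subsection*{Step 2: Each period reveals at least $q$ nats}

Fix a period $t$ in a visit to $x$. Let $e_t$ be its measurement noise, and let $\Pi_t$ be the list of all messages up to its end. Let $\mathcal C_t$ consist of the field, all public and private coins, and the noise of earlier periods. For the $j$th measuring robot, let $Z_j$ be the sum of its noises in period $t$, scaled to unit variance. Put $Z=q^{-1/2}\sum_jZ_j$. The $Z_j$ are independent standard Gaussians, independent of $\mathcal C_t$.

Each measurement at $x$ increases $1/v(x)$ by one, so $v(x)\ge1/(2h)$ at the end of period $t$. By \eqref{post},
\[
\mu_t(x)=\sigma_e\,v(x)\sqrt w\,Z+(\text{a function of }\mathcal C_t),\qquad\sigma_t(x)=\sigma_e\sqrt{v(x)} .
\]
Robot~1 has no measurements, so its output is a function of $(\Pi_t,\mathcal C_t)$. By \eqref{weak}, this pair determines $Z$ to within $\eps\sqrt{2h/w}\le1/20$ with probability at least $2/3$. If $Z$ were independent of the pair, that probability would be less than $1/25$. The data-processing inequality for relative entropy gives
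\begin{equation}\label{one}
I(Z;\Pi_t\mid\mathcal C_t)\ge\tfrac23\ln25-\ln2>1 .
\end{equation}

Given $\mathcal C_t$, the protocol is deterministic. Whether a robot behaves consistently with a given transcript depends only on its own noise in period $t$. The noises that produce a given transcript therefore form a product set, and $Z_1,\dots,Z_q$ remain independent given $(\Pi_t,\mathcal C_t)$. Their conditional laws have bounded densities and finite variances.

For independent variables, Lieb's form of the entropy power inequality \cite{DCT} states that
\[
\mathsf h\Big(q^{-1/2}\sum_jZ_j\Big)\ge\frac1q\sum_j\mathsf h(Z_j),
\]
where $\mathsf h$ is differential entropy. Apply it conditionally on $(\Pi_t,\mathcal C_t)$ and average. Given $\mathcal C_t$ alone, $Z$ and all $Z_j$ have the same entropy. Hence
\[
q\,I(Z;\Pi_t\mid\mathcal C_t)\le\sum_jI(Z_j;\Pi_t\mid\mathcal C_t)\le I(e_t;\Pi_t\mid\mathcal C_t),
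\]
where the last step uses the independence of the $Z_j$. With \eqref{one}, we conclude that $I(e_t;\Pi_t\mid\mathcal C_t)\ge q$.

\subsection*{Step 3: Summing over periods}

Let $\Pi$ be the full transcript. By the chain rule, its Shannon entropy satisfies
\[
\mathsf H(\Pi)\ge\sum_tI(e_t;\Pi\mid\mathcal C_t)\ge k\,q\lfloor h/w\rfloor=:\mathcal I\ge1 .
\]
We have $q\lfloor h/w\rfloor\ge qh/(4w_0)$. If $q=w_0$, the right side equals $h/4$. Otherwise $q=p-1$ and $w_0\ge2$. Then $w_0\le1600\eps^2h$, and the right side is at least $(p-1)/(6400\eps^2)$. Since $h\min\{N,\gamma_N\}\ge N$, \eqref{visits} gives
\[
\mathcal I\ge\frac{c_1}{\ell_0}\min\Big\{N,\frac{p\gamma_N}{\eps^2}\Big\}
\]
for an absolute constant $c_1>0$.

Let $\mathcal B$ be the total number of transmitted bits. Placing one flag bit before each message and one at the end encodes $\Pi$ in a prefix-free way with at most $2\mathcal B+1$ bits. Thus $\mathcal I\le(2\,\mathbb E\mathcal B+1)\ln2$. Since $\mathcal I\ge1$, this gives $\mathbb E\mathcal B\ge\mathcal I/5$ and proves the theorem. \hfill$\blacksquare$

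\end{document}
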